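# False limits of penalty dynamics for constrained variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting dynamics that combine Tikhonov regularization with exterior penalization are designed to follow a central path to the least-norm solution of a constrained variational inequality. We ask whether they can converge to another solution even though the central path behaves as intended. Take the Tikhonov parameter $t^{-r}$, the penalty parameter $t^{s}$ and a step size of order $t^{-s}$, where $0<r<s$. Such a false limit is possible for gradient penalties exactly when $3r+2s>2$, and for cocoercive penalties exactly when $r+s>2/3$. The second threshold is sensitive to the dimension: in $\mathbb R^d$ the critical value of $r+s$ is $2/3+e^{-\Theta(d)}$. All three results come from estimates for the circulation of the penalty operator along the central funnel.

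**Keywords:** constrained variational inequalities, penalty dynamics, Tikhonov regularization, central path

**MSC Classification:** 37C60, 47H05, 49J40, 90C25

## 1 Introduction

We study the following inclusion in a real Hilbert space $\mathcal H$.

**Problem 1.** The data are

- a maximally monotone operator $\mathsf A:\mathcal H\to2^{\mathcal H}$;
- a monotone and $L$-Lipschitz operator $\mathsf D:\mathcal H\to\mathcal H$;
- a $\mu$-cocoercive operator $\mathsf B:\mathcal H\to\mathcal H$, with zero set $\mathcal C$.

One seeks a point $x$ with
$$0\in \mathsf A(x)+\mathsf D(x)+\mathsf N_{\mathcal C}(x).\tag{P}$$

We write $\mathcal S$ for the solution set and $z^*$ for its element of least norm. We call $\mathsf B$ a *gradient penalty* if $\mathsf B=\nabla\Psi$ with $\Psi$ convex.

**Example 1 (Simple bilevel optimization).** For $\mathsf A=0$, $\mathsf D=\nabla f$ and $\mathsf B=\nabla\Psi$, problem (P) consists in minimizing $f$ over $\operatorname{argmin}\Psi$.

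**Example 2 (Fixed-point constraints).** If $T$ is nonexpansive, then $\mathsf B=\mathrm{Id}-T$ is cocoercive, and (P) is a variational inequality over the fixed points of $T$. This penalty need not be a gradient.

### Our approach

Set $V_t=\mathsf D+\varepsilon(t)\mathrm{Id}+\beta(t)\mathsf B$ and $p(t)=\mathsf J_{\lambda(t)\mathsf A}\big(x(t)-\lambda(t)V_t(x(t))\big)$, where $\mathsf J$ denotes the resolvent. Peypouquet, Qu and Staudigl [1] solve (P) with the systems
$$\dot x=p-x,\tag{FB}$$
$$\dot x=p-x+\lambda\,[V_t(x)-V_t(p)].\tag{FBF}$$
Their analysis rests on the *central funnel*, the map that sends $(\varepsilon,\beta)$ to the zero $\bar x(\varepsilon,\beta)$ of $\mathsf A+\mathsf D+\varepsilon\,\mathrm{Id}+\beta\mathsf B$. They first show that the *central path* $\bar x(t)=\bar x(\varepsilon(t),\beta(t))$ tends to $z^*$, and then that the trajectories stay close to it.

We ask how badly the second step can fail when the first one succeeds. Throughout, we use the power-law schedules
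$$\varepsilon(t)=t^{-r},\qquad\beta(t)=t^{s},\qquad\lambda(t)=\lambda_0t^{-s}\qquad(t\ge1),$$
where $0<r<s$ and $0<\lambda_0<\mu$.

**Definition 1.** A problem has a *false limit* at $(r,s)$ if $\bar x(t)\to z^*$ strongly, while some trajectory converges weakly to a point other than $z^*$.

Such a run may settle at an exact solution of (P), so that nothing signals the failure to select $z^*$.

### Contributions and related literature

All problems are required to satisfy the standing hypotheses of [1], recalled in Assumption 1.

**Theorem 1.** *The following statements hold for each of* (FB) *and* (FBF).

1. *Some problem with a gradient penalty has a false limit at $(r,s)$ if and only if $3r+2s>2$. In that case there is a smooth convex example in $\mathbb R^4$.*
2. *Some problem has a false limit at $(r,s)$ if and only if $r+s>2/3$. In that case there is a finite-dimensional example.*
3. *Let $\kappa_d$ be the infimum of $r+s$ over the pairs at which a false limit occurs in dimension at most $d$. There is an absolute constant $c>0$ such that*
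$$2^{-46d}\le\kappa_d-\tfrac23\le e^{-cd}\qquad\text{for all }d\ge1 .$$

When $r+s\le1$, every trajectory in our examples converges strongly to one solution at distance $1$ from $z^*$. Below the thresholds, we prove that convergence of the central path to $z^*$ forces every trajectory to converge to $z^*$ in quadratic mean.

The closest results are in [1, Section 3]. They give norm convergence, and so exclude false limits, for $r+s<1/2$ in (FB) with cocoercive $\mathsf D$ and for $r+s<1/3$ in (FBF). They contain no converse, and they do not distinguish between types of penalty or between dimensions.

Convergence of the central path is proved in [1, Proposition 4] under a Fitzpatrick gap condition in the tradition of Attouch and Czarnecki [6]. The sequel [2] obtains strong convergence of an inertial algorithm under conditions of that type and an interiority assumption. We impose no gap condition and take convergence of the central path itself as the hypothesis.

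Comparison of a trajectory with a path of approximate solutions goes back to Attouch and Cominetti [3], and was adapted to splitting dynamics in [5]. Without a penalty, Cominetti, Peypouquet and Sorin [4] showed that any vanishing, nonintegrable Tikhonov parameter of bounded variation makes a monotone flow select the least-norm zero. Theorem 1 shows that this principle does not survive penalization. Other pathologies of regularization paths appear in [7].

Our constructions use two known ideas. One is to prescribe operators on a small set and then extend them, as in performance estimation [10]. The other is Assouad's reuse of coordinates at widely separated scales [8]. The resulting curve (Lemma 7) is akin to the vertical curves of the Heisenberg group studied in [9].

### Organization of the paper

Section 2 defines the circulation and bounds it. Section 3 turns these bounds into convergence of the trajectories. Section 4 constructs the false limits and completes the proof of Theorem 1. Appendix A proves the finite-dimensional circulation bound.

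## 2 Preliminaries

The closed unit ball is $\mathbb B$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and the exponents, but not on $t,\varepsilon,\beta$. We write $X\asymp Y$ if $cY\le X\le CY$, and $X=\tilde O(Y)$ if $\|X\|\le Y\log^Nt$ for some $N$ and all large $t$. We use two classical facts.

**Fact 1.** Every monotone subset of $\mathcal H\times\mathcal H$ has a maximally monotone extension [11]. A $\mu$-cocoercive map $\mathsf B$ on a subset of $\mathcal H$ has a $\mu$-cocoercive extension to $\mathcal H$, by Kirszbraun's theorem applied to $\mathrm{Id}-2\mu\mathsf B$.

**Fact 2 (John).** For every compact convex set $P=-P\subset\mathbb R^d$ there is a centred, possibly degenerate, ellipsoid $\mathcal E$ with $\mathcal E\subset P\subset\sqrt d\,\mathcal E$.

### 2.1 The central funnel

**Assumption 1.** The operator $\mathsf A+\mathsf N_{\mathcal C}$ is maximally monotone, $\mathcal S\neq\varnothing$, and $\langle\mathsf B(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.

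Put $\Phi_{\varepsilon,\beta}=\mathsf A+\mathsf D+\varepsilon\,\mathrm{Id}+\beta\mathsf B$ and $\Phi_t=\mathsf A+V_t$. By strong monotonicity,
$$w\in\Phi_{\varepsilon,\beta}(u)\quad\Longrightarrow\quad\|u-\bar x(\varepsilon,\beta)\|\le\|w\|/\varepsilon.\tag{1}$$
Taking $u=\bar x(\varepsilon',\beta')$ shows that the funnel is locally bounded, and then that it is locally Lipschitz.

**Lemma 2.** *If $\varepsilon\le1\le\varepsilon\beta$, then $\bar x=\bar x(\varepsilon,\beta)$ satisfies $\|\bar x\|\le C$ and*
$$\mu\beta\|\mathsf B(\bar x)\|^2\le\beta\langle\mathsf B(\bar x),\bar x-z^*\rangle\le C\|\bar x-z^*\|.$$

*Proof.* Choose $p^*$ with $-p^*\in(\mathsf A+\mathsf D)(z^*)$. Cocoercivity of $\mathsf B$ and monotonicity of $\mathsf A+\mathsf D$ give
$$\mu\beta\|\mathsf B(\bar x)\|^2\le\beta\langle\mathsf B(\bar x),\bar x-z^*\rangle\le\|p^*-\varepsilon z^*\|\,\|\bar x-z^*\|-\varepsilon\|\bar x-z^*\|^2 .$$
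The right side is at most $C/\varepsilon$. Hence $\mathsf B(\bar x)$ is bounded, and coercivity bounds $\bar x$. ∎

### 2.2 Circulation along the funnel

Fix $\varepsilon\le1\le\varepsilon\beta$ and $\bar\tau\in(1,2]$. For $\tau\in[1,\bar\tau]$ set
$$u(\tau)=\bar x(\varepsilon,\tau\beta),\qquad g(\tau)=\beta\,\mathsf B(u(\tau)).$$
The *circulation* along this slice of the funnel is
$$\Gamma=-\int_1^{\bar\tau}\langle g,\partial_\tau u\rangle\,d\tau .$$

**Proposition 3.** *One has*
$$\int_1^{\bar\tau}\Big(\varepsilon\|\partial_\tau u\|^2+\frac\mu\beta\|\partial_\tau g\|^2\Big)d\tau\le\Gamma.\tag{2}$$
*Moreover:*

(a) *for a gradient penalty, $\Gamma\le C\|u(1)-z^*\|$;*

(b) *in general, $\Gamma\le C\|u(1)-z^*\|+\frac\beta\mu\int_1^{\bar\tau}\|u-z^*\|^2d\tau$;*

(c) *if $\dim\mathcal H=d$, then $\Gamma\le C\beta^{1-\delta_d}$, where $\delta_d=2^{-40d-2}$.*

*Proof.* We have $-\varepsilon u-\tau g\in(\mathsf A+\mathsf D)(u)$. Apply monotonicity and cocoercivity to difference quotients. For almost every $\tau$ this gives
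$$\langle\varepsilon\partial_\tau u+g+\tau\partial_\tau g,\partial_\tau u\rangle\le0,\qquad\langle\partial_\tau g,\partial_\tau u\rangle\ge\frac\mu\beta\|\partial_\tau g\|^2 .$$
Since $\tau\ge1$, (2) follows.

For a gradient penalty,
$$\Gamma=\beta[\Psi(u(1))-\Psi(u(\bar\tau))]\le\beta[\Psi(u(1))-\Psi(z^*)]\le\langle g(1),u(1)-z^*\rangle,$$
and Lemma 2 gives (a).

In general, integrate by parts and use $\langle g,u-z^*\rangle\ge0$, Lemma 2 and (2):
$$\Gamma\le\langle g(1),u(1)-z^*\rangle+\int\langle\partial_\tau g,u-z^*\rangle\le C\|u(1)-z^*\|+\frac\Gamma2+\frac\beta{2\mu}\int\|u-z^*\|^2 .$$
This is (b). Part (c) is proved in Appendix A. ∎

**Remark 1.** By (2), the length of a slice is at most $\sqrt{\Gamma/\varepsilon}$. It is therefore $O(\sqrt{\beta/\varepsilon})$ in general and $O(\varepsilon^{-1/2})$ for gradient penalties. The Lipschitz estimate of [1, Proposition 8] gives $O(\beta/\varepsilon)$.

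## 3 Penalty-regulated dynamics below the thresholds

Both systems have globally Lipschitz vector fields, so their trajectories exist for all $t\ge1$.

### 3.1 A comparison principle

**Lemma 4.** *Let $x$ solve* (FB) *or* (FBF). *Let $u$ be locally Lipschitz and let $w(t)\in\Phi_t(u(t))$. For almost every large $t$,*
$$\frac d{dt}\|x-u\|^2\le-\frac\Omega2\|x-u\|^2+\frac2\Omega\|\dot u+\lambda w\|^2+C\lambda^2\|w\|^2,\qquad\Omega:=\lambda\varepsilon.\tag{3}$$
*In particular, if $r+s\le1$, $\dot u+\lambda w=o(\Omega)$ and $\|\dot u\|^2=o(\Omega)$, then $\|x-u\|\to0$.*

*Proof.* Put $e=x-u$. By Young's inequality, (3) follows from
$$\langle\dot x+\lambda w,e\rangle\le-\tfrac12\Omega\|e\|^2+C\lambda^2\|w\|^2.\tag{4}$$

For (FB), monotonicity of $\mathsf A$ at $p=x+\dot x$ and $u$ gives
$$\langle\dot x+\lambda w+\lambda(V_t(x)-V_t(u)),\,e+\dot x\rangle\le0 .$$
With $b=\|\mathsf B(x)-\mathsf B(u)\|$, it follows that
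$$\langle\dot x+\lambda w,e\rangle\le-\|\dot x\|^2-\Omega\|e\|^2-\lambda_0\mu b^2+\lambda_0b\|\dot x\|+\lambda\big((L+1)\|e\|+\|w\|\big)\|\dot x\|.$$
The terms in $b$ add up to at most $\frac14\|\dot x\|^2$. The right side is therefore at most $-\Omega\|e\|^2+C\lambda^2(\|e\|^2+\|w\|^2)$. Since $r<s$, we have $\lambda^2=o(\Omega)$, and (4) follows.

For (FBF), we have $-\dot x/\lambda\in\Phi_t(p)$, so $\langle\dot x+\lambda w,p-u\rangle\le-\Omega\|p-u\|^2$. The map $\lambda V_t$ is Lipschitz with constant $\lambda_0/\mu+o(1)$, so $\langle\dot x,x-p\rangle\le-c\|x-p\|^2$. Adding,
$$\langle\dot x+\lambda w,e\rangle\le-\Omega\|p-u\|^2-\tfrac c2\|x-p\|^2+C\lambda^2\|w\|^2 .$$
This implies (4) once $\Omega\le c/2$.

The last assertion follows from Gronwall's lemma, since $\int^\infty\Omega=\infty$. ∎

The proof does not need cocoercivity of $\mathsf D$. As in [2], the Tikhonov term absorbs the error of the explicit step.

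### 3.2 Convergence in mean to the least-norm solution

Set $\sigma(t)=t^{1-r-s}$. Then
$$\Omega=\lambda_0\sigma/t,\qquad\varepsilon\sigma^2=t^{2-3r-2s}.$$
Each condition in the next theorem comes from comparing the circulation with $\varepsilon\sigma^2$.

**Theorem 5.** *Suppose that $\bar x(t)\to z^*$ and that one of the following holds:*

(a) *$\mathsf B$ is a gradient penalty and $3r+2s\le2$;*

(b) *$r+s\le2/3$;*

(c) *$\dim\mathcal H=d$ and $3(r+s)<2+s\delta_d$.*

*Then every trajectory of* (FB) *or* (FBF) *satisfies*
$$\lim_{T\to\infty}\frac1T\int_1^T\|x(t)-z^*\|^2dt=0 .$$
*In particular, there is no false limit.*

*Proof.* In each case $r+s<1$, so $\sigma\to\infty$. Fix $\delta\in(0,1)$ and consider $I=[T,T']$, where $T=(1+\delta)^n$ and $T'=(1+\delta)T$. Constants do not depend on $\delta$, and $o(1)$ refers to $n\to\infty$.

On $I$ put
$$u(t)=\bar x(\varepsilon(T),\beta(t)),\qquad w(t)=(\varepsilon(t)-\varepsilon(T))\,u(t)\in\Phi_t(u(t)).$$
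Lemma 2 gives $\|w\|\le C\delta\varepsilon$. By (1), $\|u-z^*\|\le C\delta+o(1)$ on $I$. Also $u(T)=\bar x(T)\to z^*$.

Let $\Gamma$ be the circulation along this slice. In the three cases, Proposition 3 bounds $\Gamma$ respectively by
$$o(1),\qquad(C\delta^3+o(1))T^s,\qquad CT^{s(1-\delta_d)}.$$
Each time $\Gamma\le(C\delta^3+o(1))\,\varepsilon(T)\sigma(T)^2$.

By (2) and a change of variables, $\int_I\|\dot u\|^2dt\le C\Gamma/(T\varepsilon(T))$. Moreover, $\int_I\lambda^2\|w\|^2/\Omega\le C\delta^3\sigma(T)$. So Lemma 4 shows that $E=\|x-u\|^2$ satisfies
$$\dot E\le-\tfrac12\Omega E+F,\qquad F\ge0,\qquad\int_IF\le(C\delta^3+o(1))\,\sigma(T).\tag{5}$$

Since $\int_I\Omega\to\infty$ and $u$ is bounded, Gronwall's lemma gives
$$\|x(T')\|^2\le o(1)\|x(T)\|^2+(C\delta^3+o(1))\,\sigma(T).$$
Iterating over $n$, we obtain $E(T)\le(C\delta^3+o(1))\sigma(T)$.

Now integrate (5) over $I$. Because $\Omega\asymp\sigma(T)/T$ there, the mean of $E$ over $I$ is at most $C\delta^2+o(1)$. The same bound then holds for the mean of $\|x-z^*\|^2$. Sum over $n$ and let $\delta\to0$.

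Finally, the time averages of $x$ converge to $z^*$, so $x$ can have no other weak limit. ∎

## 4 False limits above the thresholds

The case $r+s>1$ is elementary. Take $\mathsf A=\mathsf D=0$ and $\Psi=\frac1{2\mu}\operatorname{dist}(\cdot,2\mathbb B)^2$ in any nonzero space. The central path is identically $0$. Inside $\mathbb B$, for large $t$, the two systems read $\dot x=-\Omega x$ and $\dot x=-\Omega(1-\Omega)x$. Since $\Omega$ is integrable, they have nonzero limits.

From now on $r+s\le1$, and we write $\rho(t)=1/\log t$. Each example has two components $(y,v)$. The component $v$ is driven by a time-dependent quadratic function. The data of (P) cannot depend on time, so $y$ serves as a clock: the growing penalty moves it, and its position determines which quadratic acts on $v$.

### 4.1 A rotating quadratic

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Choose $\phi$ with $\dot\phi=\Omega/\rho^2$, and set
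$$v_t=(1,\rho e^{i\phi}),\qquad a_t=2v_t+\dot v_t/\Omega,\qquad Q_t(v)=\frac\varepsilon2\Big(\|v\|^2+\big(1-\langle a_t,v-v_t\rangle\big)^2\Big).$$
Then $v_t\to v_\infty=(1,0)$, and $Q_t$ is $\varepsilon$-strongly convex. Its minimizer is
$$c_t=\frac{1+\langle a_t,v_t\rangle}{1+\|a_t\|^2}\,a_t .$$
We have $\|a_t\|\ge1/\rho-4$, while $\langle a_t,v_t\rangle=2\|v_t\|^2+\rho\dot\rho/\Omega$ is bounded. Hence $c_t\to0$. On the other hand,
$$\nabla Q_t(v_t)+\varepsilon v_t=\varepsilon(2v_t-a_t)=-\dot v_t/\lambda.\tag{6}$$
Thus $v_t$ follows the regularized gradient flow without approaching the minimizer.

Since $\Omega\ge\lambda_0/t$, the $j$-th derivatives of $v_t$ and $a_t$ are $\tilde O(\Omega^j)$. Consequently, uniformly for $\|v\|\le4$,
$$\partial_t^j\nabla^kQ_t(v)=\tilde O(\varepsilon\Omega^j)\qquad(j+k\le2).\tag{7}$$

**Lemma 6.** *Consider a problem on $\mathbb R^N\times\mathbb R^3$ and a locally Lipschitz curve $y(t)\to0$ with $\dot y=o(\Omega)$. Suppose that $\Phi_t(y(t),v_t)$ contains an element of the form $\big(o(\varepsilon),\nabla Q_t(v_t)+\varepsilon v_t\big)$. Then every trajectory converges to $(0,v_\infty)$.*

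*Proof.* Let $w$ be that element and put $u=(y,v_t)$. By (6), $\dot u+\lambda w=o(\Omega)$. Also $\|\dot u\|^2=\tilde O(\Omega^2)=o(\Omega)$. Apply Lemma 4. ∎

### 4.2 Smooth convex minimization in dimension four

Assume $3r+2s>2$, so that $\varepsilon\sigma^2$ is a negative power of $t$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3/4]$ and to $0$ on $[1,\infty)$. For small $y_1>0$, define on $\mathbb R\times\mathbb R^3$
$$f(y,v)=\tfrac12(y-1)^2+\tfrac12\operatorname{dist}(v,2\mathbb B)^2+P(y,v),$$
where $P=0$ for $y\le0$, and
$$P(y,v)=\chi(y/y_1)^2\,\chi(\|v\|/4)\,Q_t(v),\qquad t=e^{1/y},\qquad\text{for }y>0 .$$

*Convexity.* We have $\partial_y=-t\log^2t\,\partial_t$, and $1/y_1\le\log t$ on the support of $P$. So (7) gives $\partial_y^j\nabla_v^kP=\tilde O(\varepsilon\sigma^j)$ for $j+k\le2$. Thus $P$ is $C^2$, and its Hessian is uniformly small when $y_1$ is small.

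Where $\|v\|\ge3$, the first two terms of $f$ have Hessian at least $\frac13\mathrm{Id}$, which absorbs that of $P$. Where $\|v\|\le3$ and $y>0$, write $\chi=\chi(y/y_1)$. Then
$$\nabla_v^2P\succeq\varepsilon\chi^2\,\mathrm{Id},\qquad\|\partial_y\nabla_vP\|^2=\chi^2\,\tilde O(\varepsilon^2\sigma^2)\le\tfrac12\varepsilon\chi^2,\qquad1+\partial_y^2P\ge\tfrac12 .$$
Hence $f$ is convex with Lipschitz gradient.

*The penalty.* For small $y>0$ and $t=e^{1/y}$, put $\pi(y)=-(\partial_yf)(y,v_t)$. Since $dv_t/dy=\tilde O(\sigma)$, the same bounds give $\pi(y)\to1$ and $\pi'(y)\to-1$ as $y\downarrow0$. The derivative of $e^{-s/y}\pi(y)$ is therefore positive near $0$ and tends to $0$.

Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(y)=e^{-s/y}\pi(y)$ for small $y>0$, continued with $\psi''=1/\mu$. Set
$$\Psi(y,v)=\psi(y)+\tfrac1{2\mu}\operatorname{dist}(v,2\mathbb B)^2,\qquad\mathsf A=0,\quad\mathsf D=\nabla f,\quad\mathsf B=\nabla\Psi .$$
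The function $\Psi$ is convex with $\frac1\mu$-Lipschitz gradient, so $\mathsf B$ is $\mu$-cocoercive. Assumption 1 holds. Since $f$ is constant on $\mathcal C=\{0\}\times2\mathbb B$, we have $\mathcal S=\mathcal C$ and $z^*=0$.

*The central path.* Write $\bar x=(\bar y,\bar v)$. By Lemma 2, $\bar y\to0$ and $\limsup\|\bar v\|\le2$. If $\bar y\le0$, the optimality condition in $v$ gives $\bar v=0$. Otherwise, for large $t$, it reads $\nabla Q_{t'}(\bar v)=-\theta\bar v$ with $t'=e^{1/\bar y}$ and some $\theta>0$. Monotonicity of $\nabla Q_{t'}$ gives $\langle\bar v,\bar v-c_{t'}\rangle\le0$, so $\|\bar v\|\le\|c_{t'}\|$. Hence $\bar x(t)\to0$.

*The trajectories.* By the choice of $\psi$,
$$\Phi_t(\rho,v_t)=\big(\varepsilon\rho,\ \nabla Q_t(v_t)+\varepsilon v_t\big)$$
for large $t$. By Lemma 6, every trajectory converges to $(0,v_\infty)\in\mathcal S\setminus\{z^*\}$.

### 4.3 A multiscale clock for cocoercive penalties

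To come close to $r+s=2/3$ we need a clock with a very large circulation. Regard $\mathbb C^n$ as a real space, with the skew form $\omega(x,x')=\langle ix,x'\rangle$.

**Lemma 7.** *For each $\alpha\in(0,1)$ there are $n=n(\alpha)$ and a bounded curve $Y:\mathbb R\to\mathbb C^n$ such that, for all $\theta\in\mathbb R$ and $0<\Delta\le1$,*
$$\omega\big(Y(\theta),Y(\theta+\Delta)\big)\ge c\Delta^\alpha,\qquad\|Y(\theta+\Delta)-Y(\theta)\|^2\le C\Delta^\alpha .$$

*Proof.* The function $\varphi(x)=e^{-\alpha x}\sin e^x$ is continuous and decays exponentially at both ends. Its integral is $\int_0^\infty\xi^{-1-\alpha}\sin\xi\,d\xi>0$. Its Riemann sums of sufficiently small mesh are therefore bounded below by a positive constant, uniformly in the position of the grid. So there are $\Lambda>1$ and $c_0>0$ such that
$$\sum_{j\in\mathbb Z}\Lambda^{-j\alpha}\sin(\Lambda^j\Delta)=\Delta^\alpha\sum_{j\in\mathbb Z}\varphi(j\log\Lambda+\log\Delta)\ge2c_0\Delta^\alpha\qquad(\Delta>0).$$
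The terms with $j<0$ contribute $O(\Delta)$.

Let $\mathbf e_0,\dots,\mathbf e_{K-1}$ be the standard basis of $\mathbb C^K$, and define
$$w_j=\Lambda^{-j\alpha/2}e^{i\Lambda^j\theta}\,\mathbf e_{j\bmod K},\qquad w=\sum_{j\ge0}w_j,\qquad\zeta=\sum_{0\le j<k}\omega(w_j,w_k).$$
Primes denote values at $\theta+\Delta$. Bilinearity and skew-symmetry give
$$\omega(w,w')+\zeta-\zeta'=\sum_{j\ge0}\Lambda^{-j\alpha}\sin(\Lambda^j\Delta)-\sum_{0\le j<k}\omega(w_j'-w_j,\,w_k+w_k').\tag{8}$$
Only pairs with $k\equiv j\pmod K$ contribute to the last sum. Its modulus is at most
$$2\sum_{j\ge0}\Lambda^{-j\alpha}\min(2,\Lambda^j\Delta)\sum_{l\ge1}\Lambda^{-lK\alpha/2},$$
which is at most $c_0\Delta^\alpha$ if $K$ is large.

Put $Y=(w,1-i\zeta)\in\mathbb C^{K+1}$. The left side of (8) equals $\omega(Y,Y')$, which is therefore at least $c_0\Delta^\alpha-C\Delta$. Summing the series gives $\|w'-w\|\le C\Delta^{\alpha/2}$. Since $\omega(w,w')=\omega(w,w'-w)$, (8) gives the same bound for $|\zeta'-\zeta|$. This proves the claim for small $\Delta$, and rescaling $\theta$ extends it to $\Delta\le1$. ∎

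Assume now $2/3<r+s<1$. Write $\beta=\sigma^q$ and $\varepsilon=\sigma^{-\nu}$. Then $q>\nu>0$ and $q+\nu>2$. Choose $q_0$, then $\gamma\in(0,1)$, then an integer $m\ge1$, such that
$$\max(1,2-\nu)<q_0<\min(q,2),\qquad(1-\gamma)^2>q_0/2,\qquad\gamma^m\le q_0+\nu-2.\tag{9}$$
Put $\alpha=\gamma/2$ and $N=2n(\alpha)m+3$. In the rest of this section, primes denote values at a time $t'\ge t$, and $h=\sigma'-\sigma$.

**Lemma 8.** *There are $\eta>0$ and locally Lipschitz curves $y,b$ in $\mathbb R^N$ with the following properties. One has $y=O(\rho)$, $\dot y=o(\Omega)$ and $b\to0$. The first coordinate of $y$ is $\rho$, and $\beta\langle b,y\rangle=\rho$. For all large $t$ and all $t'\ge t$,*
$$\langle b-b',y-y'\rangle\ge3\mu\|b-b'\|^2,\tag{10}$$
$$-\langle\beta b-\beta'b',y-y'\rangle\ge t^\eta\varepsilon(t)\min(1,h)^2.\tag{11}$$

*Proof.* **Step 1: Construction.** Define
$$\ell_k=\sigma^{(1-\gamma)\gamma^{m-k}}\ \ (0\le k\le m),\qquad G_k=\sigma^{q_0-1}\ell_k\ \ (k<m),\qquad G_m=\sigma^{q_0/2}.$$
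By (9), each $G_k$ with $k<m$ is a power of $\sigma$ with exponent in $(0,q_0/2)$.

For $k<m$, let $Y_k$ be the piecewise linear interpolant of $\sigma\mapsto Y(\sigma/\ell_{k+1})$ at the nodes where $\sigma/\ell_k$ is an integer. The spacing of these nodes is $\asymp\ell_k\ge1$. Let $Y_m=e^{-i\rho}\in\mathbb C$, and set
$$y=\rho\,(1,Y_0,\dots,Y_m),\qquad b=\beta^{-1}\big(1,-i\rho G_0Y_0,\dots,-i\rho G_mY_m\big).$$
The $Y_k$ are bounded and Lipschitz in $\sigma$, and $\dot\sigma\asymp\Omega$. This gives all the assertions except (10) and (11).

With $\omega_k=\omega(Y_k,Y_k')$, direct computation gives
$$\langle b-b',y-y'\rangle=\Big(\frac1\beta-\frac1{\beta'}\Big)(\rho-\rho')+\rho\rho'\sum_{k=0}^m\Big(\frac{G_k}\beta-\frac{G_k'}{\beta'}\Big)\omega_k,\tag{12}$$
$$-\langle\beta b-\beta'b',y-y'\rangle=\rho\rho'\sum_{k=0}^m(G_k'-G_k)\,\omega_k.\tag{13}$$

**Step 2: One scale.** For $k<m$ put
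$$W_k=\min\big\{1,\ h\max(h,\ell_k)^{\alpha-1}\ell_{k+1}^{-\alpha}\big\}.$$
This is nondecreasing in $h$ and equals $1$ for $h\ge\ell_{k+1}$. We claim that, for $h\le\sigma$,
$$\|Y_k-Y_k'\|^2\le C\frac h{\ell_k}W_k,\qquad\text{and}\qquad\omega_k\ge cW_k\ \text{ if }h\le\ell_{k+1}.\tag{14}$$

For $h\ge\ell_k$, the Hölder bound and boundedness of $Y$ give $\|Y_k-Y_k'\|^2\le CW_k$. For $h\le\ell_k$, the slope of $Y_k$ is at most $C\ell_k^{-1}(\ell_k/\ell_{k+1})^{\alpha/2}$. This proves the first inequality.

For the second, write $Y_k$ and $Y_k'$ as convex combinations of their values at the adjacent nodes. Any two of these nodes are at distance $D\le C\max(h,\ell_k)$. For large $t$, the corresponding arguments of $Y$ differ by at most $1$. By Lemma 7, the form $\omega$ on their values, taken in increasing order, is at least
$$c(D/\ell_{k+1})^\alpha\ge cD\max(h,\ell_k)^{\alpha-1}\ell_{k+1}^{-\alpha}.$$
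If $\sigma$ and $\sigma'$ lie in different cells, $\omega_k$ is an average of such terms, and the corresponding average of $D$ is $h$. If they lie in one cell, $\omega_k$ is $h/D$ times one such term. This proves (14).

For the last block put $W_m=\rho^2\min(1,h/\sigma)$. Then $\omega_m=\sin(\rho-\rho')\ge cW_m$ for all $h$.

**Step 3: Pairs with $h\le\sigma$.** Let $W=\sum_{k=0}^mG_kW_k$. A term $\omega_k$ can be negative only when $h>\ell_{k+1}$, and then it is dominated by the next scale. Indeed, for such $h$,
$$\frac{G_{k+1}W_{k+1}}{G_k}\ge\Big(\frac{\ell_{k+1}}{\ell_k}\Big)^{1/2}\quad(k+1<m),\qquad\frac{G_mW_m}{G_{m-1}}\ge\rho^2\sigma^{(1-\gamma)^2-q_0/2}\quad(k+1=m).$$
Both bounds tend to infinity. Since $|\omega_k|\le C$, all these terms satisfy $G_k(|\omega_k|+W_k)=o(W)$.

We have $G_k'-G_k\asymp G_kh/\sigma$ and $G_k/\beta-G_k'/\beta'\asymp G_kh/(\beta\sigma)$. So (12)–(14) give
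$$\langle b-b',y-y'\rangle\ge\frac{c\rho^2}\beta\Big(\frac{h^2}{\sigma^2}+\frac{hW}\sigma\Big),\qquad-\langle\beta b-\beta'b',y-y'\rangle\ge c\rho^2\frac{hW}\sigma .$$
On the other hand, $G_m^2=\sigma^{q_0}$ and $G_k/\ell_k=\sigma^{q_0-1}$ for $k<m$, so
$$\|b-b'\|^2\le\frac C{\beta^2}\Big(G_m^2\frac{h^2}{\sigma^2}+\sum_{k<m}G_k^2\|Y_k-Y_k'\|^2\Big)\le\frac{C\sigma^{q_0}}{\beta^2}\Big(\frac{h^2}{\sigma^2}+\frac{hW}\sigma\Big).$$
Since $q_0<q$, this proves (10).

Moreover, $W\ge G_0W_0\ge\sigma^{q_0-1-\gamma^m/2}\min(1,h)$. By (9), $q_0-2-\gamma^m/2>-\nu$, and (11) follows for small $\eta\in(0,r)$.

**Step 4: Pairs with $h\ge\sigma$.** Now $G_k'-G_k\asymp G_k'$ and $G_k/\beta-G_k'/\beta'\asymp G_k/\beta$. For $k<m$ we have $G_k'/G_m'\le G_k/G_m=o(\rho^2)$, while $\omega_m\ge c\rho^2$. So the term $k=m$ dominates both sums.

Expression (12) is thus at least $c\rho^2/\beta$, whereas $\|b-b'\|^2\le C\sigma^{q_0}/\beta^2$. Expression (13) is at least $c\rho^3\rho'G_m'\ge c\rho^4G_m\ge1$. Both (10) and (11) follow. ∎

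**Proposition 9.** *Under* (9), *there is a problem in dimension $2n(\alpha)m+6$ whose central path converges to $z^*=0$, while every trajectory converges to the solution $(0,v_\infty)$.*

*Proof.* We work in $\mathbb R^N\times\mathbb R^3$ with $\mathsf D=0$.

By (10) and Fact 1, there is a $3\mu$-cocoercive map $\mathsf B_1$ on $\mathbb R^N$ with $\mathsf B_1(y(t))=b(t)$ for large $t$. By continuity, $\mathsf B_1(0)=0$. Choose an even function $\psi$ with $0\le\psi''\le1/(3\mu)$ and $\psi'(\xi)=e^{-1/\xi^2}$ for small $\xi>0$. For $x=(y,v)$ set
$$\mathsf B(x)=(\mathsf B_1(y),0)+\nabla_x\,\psi(\|y\|)+\tfrac1{3\mu}\big(x-\Pi_{2\mathbb B}(x)\big),$$
where $\Pi_{2\mathbb B}$ is the projection onto $2\mathbb B$. Each summand is $3\mu$-cocoercive and vanishes at $0$. So $\mathsf B$ is $\mu$-cocoercive and coercive. Testing $\mathsf B(x)=0$ against $x$ shows that $\mathcal C=\{0\}\times2\mathbb B$.

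Let $\mathbf e$ be the first basis vector of $\mathbb R^N$. For $t\ge t_1$ and $\|v\|\le2$, prescribe
$$\big(-\beta(t)b(t),\nabla Q_t(v)\big)\in\mathsf A(y(t),v),\qquad(-2\mathbf e,0)\in\mathsf A(0,v).$$
We check that this graph is monotone when $t_1$ is large.

- For two points of the first kind, strong convexity and (7) give
$$\langle\nabla Q_t(v)-\nabla Q_{t'}(\hat v),v-\hat v\rangle\ge\varepsilon\|v-\hat v\|^2-\tilde O(\varepsilon)\min(1,h)\|v-\hat v\|\ge-\tilde O(\varepsilon)\min(1,h)^2,$$
where $\varepsilon=\varepsilon(t)$. Inequality (11) compensates for this term.
- For one point of each kind, the pairing is $\langle2\mathbf e-\beta b,y\rangle+\tilde O(\varepsilon)=\rho+\tilde O(\varepsilon)>0$.
- For two points of the second kind, the pairing is $0$.

Let $\mathsf A$ be a maximally monotone extension. On $\mathcal C$ we have $\mathsf N_{\mathcal C}=\mathbb R^N\times\mathsf N_{2\mathbb B}$. So the monotone operator $\mathsf A+\mathsf N_{\mathcal C}$ extends $\mathsf N_{\mathcal C}$, and therefore equals it. Thus Assumption 1 holds, $\mathcal S=\mathcal C$ and $z^*=0$.

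Since $\|y(t)\|\le C/\log t$, we have $\beta\psi'(\|y(t)\|)=o(\varepsilon)$. Hence, for $\|v\|\le3/2$ and large $t$,
$$\big(o(\varepsilon),\ \nabla Q_t(v)+\varepsilon v\big)\in\Phi_t(y(t),v).$$
For $v=c_t$ this element is $o(\varepsilon)$, so (1) gives $\bar x(t)\to0$. For $v=v_t$, Lemma 6 gives the limit of the trajectories. ∎

### 4.4 Proof of Theorem 1

Part 1 follows from Theorem 5(a), Section 4.2 and the elementary example for $r+s>1$.

Part 2 follows from Theorem 5(b) and Proposition 9. The range $r+s\ge1$ is covered by part 1.

For the lower bound in part 3, suppose that $0<r+s-\frac23\le2^{-46d}$. Then $s>1/3$, and
$$3(r+s)-2\le3\cdot2^{-46d}<\delta_d/3<s\delta_d .$$
Theorem 5(c) excludes false limits in dimension at most $d$.

For the upper bound, take $\gamma=1/5$, $\nu=1$, $q_0=1+5^{-m}$ and $q=1+2\cdot5^{-m}$. These values satisfy (9). They correspond to $r=\nu/(1+q+\nu)$ and $s=q/(1+q+\nu)$, so $r+s\le\frac23+5^{-m}$. Proposition 9 gives
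$$\kappa_d\le\tfrac23+5^{-m}\qquad\text{whenever }d\ge2n(1/10)\,m+6 .$$
The finitely many smaller values of $d$ are covered by $\kappa_d\le1$. ∎

## 5 Conclusion

Convergence of the central path does not by itself determine which solution the penalty dynamics select. The thresholds for false limits come from comparing the circulation along the funnel with $t^{2-3r-2s}$. The circulation is bounded for gradient penalties and is $O(\beta)$ for cocoercive ones. In dimension $d$ the exponent of $\beta$ drops, but only by an exponentially small amount.

We have not determined the constant in $\kappa_d-\frac23=e^{-\Theta(d)}$, or the full region of pairs $(r,s)$ that admit a false limit in a given dimension.

## Appendix A. Proof of Proposition 3(c)

**Step 1: Geometry of a slice.** Lemma 2 gives $\|u\|\le C$ and $\|g\|\le C\sqrt\beta$. Part (b) gives $\Gamma\le C\beta$. Since $\varepsilon\ge1/\beta$, (2) shows that the curve $(\tau,u/\beta,g/\beta)$ has length at most $C$. Parametrize it with constant speed by $\xi\in[0,1]$. Then $\tau$ is $C$-Lipschitz, and $u$ and $g$ are $C\beta$-Lipschitz.

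Consider two points with $\tau<\tau'$. Monotonicity of $\mathsf A+\mathsf D+\varepsilon\,\mathrm{Id}$ gives $\langle\tau g-\tau'g',u-u'\rangle\le0$. Together with monotonicity of $\mathsf B$, this yields
$$0\le\langle g-g',u-u'\rangle\le(\tau'-\tau)\langle g',u-u'\rangle.\tag{15}$$
Hence $\langle g,u-u'\rangle\ge\langle g',u-u'\rangle\ge0$. In other words, each $g(\xi)$ separates the past of the curve from its future:
$$\langle g(\xi),u(\xi_-)\rangle\ge\langle g(\xi),u(\xi)\rangle\ge\langle g(\xi),u(\xi_+)\rangle\qquad(\xi_-\le\xi\le\xi_+).\tag{16}$$

For a closed interval $I\subset[0,1]$ define
$$M(I)=\max_{\xi,\xi',\xi''\in I}\langle g(\xi),u(\xi')-u(\xi'')\rangle .$$
Let $n=\lfloor\frac14\log_2\beta\rfloor$, and fix an interval $J$ with $|J|\le2^{-n}$. Its $2^j$ equal subintervals form *level $j$*. Put
$$R_j=\frac1{\beta|J|}\sum_{I\text{ of level }j}M(I).$$
Clearly $R_{j+1}\le2R_j$. Steps 2–4 prove that
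$$R_n\le C\,(R_0+R_0^{\,\theta}),\qquad\theta=2^{-10d}.\tag{17}$$

**Step 2: Each coordinate acts near one level.** For points of $J$, write $K_{ab}=\langle g_a-g_b,u_a-u_b\rangle$. By (15), $0\le K_{ab}\le\eta:=C|J|M(J)$. Polarization gives
$$\langle g_1-g_2,u_3-u_4\rangle+\langle g_3-g_4,u_1-u_2\rangle=K_{14}+K_{23}-K_{13}-K_{24}.$$
If the points $3$ and $4$ belong to an interval $I\subset J$, it follows that
$$|\langle g_1-g_2,u_3-u_4\rangle|\le C\beta|I|+2\eta.\tag{18}$$

Apply Fact 2 to $P=\operatorname{conv}(g(J)-g(J))$. Use the principal axes of the ellipsoid as orthonormal coordinates, denoted by superscripts, and let $G_1,\dots,G_d\ge0$ be its semi-axes. Write $\operatorname{osc}_I$ for the oscillation on $I$. Then
$$\operatorname{osc}_Ig^k\le C\min(G_k,\beta|I|),\qquad\operatorname{osc}_Iu^k\le C,\qquad G_k\operatorname{osc}_Iu^k\le C\beta|I|+2\eta .$$
The last bound holds because (18) extends by convexity to all vectors of $P$.

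Put $E_k(I)=\operatorname{osc}_Ig^k\cdot\operatorname{osc}_Iu^k$. If $G_k\le\beta|I|$, then $E_k(I)\le CG_k$. Otherwise $E_k(I)\le C(\beta|I|)^2/G_k+C\eta$. Define $z_k\in\mathbb R\cup\{+\infty\}$ by $G_k=\beta|J|2^{-z_k}$. For $I$ of level $j$, both cases give
$$E_k(I)\le C\beta|I|\big(2^{-|j-z_k|}+2^{j-n}R_0\big).\tag{19}$$

**Step 3: Two subdivision inequalities.** First let $E=\sum_kE_k(I)$, and fix $g_0\in g(I)$. In a pairing with an increment of $u$ on $I$, replacing a value of $g$ on $I$ by $g_0$ costs at most $E$. For $[a,a']\subset I$ and $\xi\in[a,a']$, (16) therefore gives
$$\langle g_0,u(a')\rangle-E\le\langle g_0,u(\xi)\rangle\le\langle g_0,u(a)\rangle+E .$$
So $M([a,a'])\le\langle g_0,u(a)-u(a')\rangle+3E$. For the two halves $I',I''$ of $I$ we obtain $M(I')+M(I'')\le M(I)+6E$. By (19),
$$R_{j+1}\le R_j+C\sum_{k=1}^d2^{-|j-z_k|}+C2^{j-n}R_0.\tag{20}$$

Next let $Z\subset\{1,\dots,d\}$ have $m$ elements. Put $E=\sum_{k\notin Z}E_k(I)$ and $M=M(I)$. Let $\tilde g$ be obtained from $g$ by replacing its coordinates outside $Z$ with those of $g_0$. The seminorm
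$$|v|_I=\max_{\xi\in I}|\langle\tilde g(\xi),v\rangle|$$
induces a norm on a quotient space of dimension at most $m+1$. The set $u(I)$ has diameter at most $M+E$ in this seminorm.

Divide $I$ into $2^l$ equal pieces, where $l=8(m+1)$. Call a piece $I'$ *large* if $M(I')>M/4+4E$. Splitting the increment in the definition of $M(I')$ at $u(\xi)$, we find $\xi,\zeta\in I'$ with
$$|\langle g(\xi),u(\zeta)-u(\xi)\rangle|>M/8+2E .$$
If the pairing is positive, (16) shows that $|u(\zeta)-u(\zeta')|_I>(M+E)/8$ for every $\zeta'$ in a later piece. If it is negative, the same holds for every $\zeta'$ in an earlier piece.

Thus the points $u(\zeta)$ belonging to large pieces of the same sign are $(M+E)/8$-separated. A volume comparison bounds the number of large pieces by $2\cdot17^{m+1}\le2^l/4$. Each has $M(I')\le M$, so $\sum M(I')\le2^l(M/2+4E)$, the sum running over all pieces. By (19), for $j+l\le n$,
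$$R_{j+l}\le2^{l-1}R_j+C\sum_{k\notin Z}2^{-|j-z_k|}+CR_0,\qquad l=8(|Z|+1).\tag{21}$$

**Step 4: Passing the levels $z_k$.** If $R_0=0$, then $R_n=0$. If $R_0\ge1$, summing (20) proves (17). So let $R_0=2^{-a_0}$ with $a_0>0$.

For real $j\ge0$ and $0<a\le a_0$, call $(j-a,j+a]$ a *window* if $R_i\le C2^{-a}$ for all integers $0\le i\le\min(j,n)$. We start from the window $(-a_0,a_0]$ and apply two moves. The constant may increase with each move, but there will be at most $2d+1$ moves.

*Sliding.* Suppose that the window contains no $z_k$. Translate it to the right until its right endpoint meets one. During the translation all the $z_k$ stay at distance at least $a$ from the centre. Summing (20) shows that the result is again a window. If no finite $z_k$ lies to the right, the same sum gives $R_n\le C2^{-a}$, and we stop.

*Jumping.* Suppose that the window contains some $z_k$. Let $Z(x)$ be the set of indices $k$ with $z_k\in(j-a,\,j+a+2x)$. Let $a'$ be the largest $x>0$ such that
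$$16\,(|Z(x)|+1)\,x\le a .$$
It exists because $|Z(x)|$ is nondecreasing and left-continuous. Put $j'=j+a+a'$, $Z=Z(a')$ and $l=8(|Z|+1)$. Then $a/l\ge2a'$.

For $i\in[j,j']$ and $k\notin Z$ we have $|i-z_k|\ge\min(a,\,j'+a'-i)$. Iterate (21) from $\lfloor j\rfloor$, using $R_{i+1}\le2R_i$ for a final incomplete step. For every integer $i'\in[j,\min(j',n)]$ this gives
$$R_{i'}\le C\sum_{\lfloor j\rfloor\le i\le i'}2^{(i'-i)(1-1/l)}\big(2^{-a}+2^{\,i-j'-a'}\big)\le C2^{\,a'-a/l}+C2^{-a'}\le C2^{-a'} .$$
So $(j'-a',j'+a']=(j+a,\,j+a+2a']$ is a window, adjacent to the old one.

Let $\bar m\ge1$ be the number of indices $k$ for which $z_k$ lies in the old or the new window. Maximality of $a'$ gives
$$a'\ge\frac a{16(\bar m+1)}\ge32^{-\bar m}a .$$
Every jump leaves at least one $z_k$ behind, so there are at most $d$ jumps. Every index is counted in at most two of the numbers $\bar m$. The final half-width is therefore at least $32^{-2d}a_0=\theta a_0$. This proves (17).

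**Step 5: Summation.** Let $S_i=\beta^{-1}\sum_IM(I)$, where $I$ runs over the equal subintervals of $[0,1]$ of length $2^{-in}$. Since $M(I)\le C\sqrt\beta$ and $2^n\asymp\beta^{1/4}$, we have $S_1\le C\beta^{-1/4}$.

Average (17) over the intervals $J$ of length $2^{-in}$, for $i\ge1$. Jensen's inequality gives $S_{i+1}\le C(S_i+S_i^{\,\theta})$. Hence $S_5\le C\beta^{-\theta^4/4}$.

Finally, since $u$ and $g$ are $C\beta$-Lipschitz, $-\int_I\langle g,du\rangle\le M(I)+C\beta^2|I|^2$. Summing over the intervals of length $2^{-5n}$, we obtain
$$\Gamma\le\beta S_5+C\beta^{3/4}\le C\beta^{1-\theta^4/4}=C\beta^{1-\delta_d}.\qquad∎$$
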